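# EXACT CONDITIONS FOR STRONG CONVERGENCE OF KERNEL REGRESSION ESTIMATES AT REGULAR LEBESGUE POINTS

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $m_n(x)$ be the kernel estimate of $m(x)=E(Y|X=x)$ from an i.i.d. sample in $R^d\times R$, with window width $h_n\to0$ and a kernel lying between two positive multiples of the indicator of a ball. Call a Lebesgue point of $m$ regular if the law of $X$ has positive lower density there and the local means of $|Y|$ are bounded. Almost every point is regular. For each such kernel and each sequence $h_n$, we give necessary and sufficient conditions for $m_n(x)\to m(x)$ a.s. at every regular point of every distribution with $E|Y|^p<\infty$, $p>1$, or with $E\exp(t|Y|^\lambda)<\infty$. The kernel enters only through the shattering dimension of its dilates.

Zhao and Fang proved almost everywhere convergence when $nh_n^d\ge cn^\alpha$, $\alpha>1/p$, or $nh_n^d\ge c(\log n)^{1+\alpha}$, $\alpha>1/\lambda$, respectively. We show that these conditions give convergence at every regular point, and that for this stronger conclusion neither strict inequality can be relaxed. For kernels continuous on the ball smaller windows suffice, and no estimate using only the observations in the window can do with less.

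## § 1. Introduction

Consider an i.i.d. sequence $(X,Y),(X_1,Y_1),\dots$ in $R^d\times R$ with $E|Y|<\infty$. Write $\mu$ for the law of $X$, and fix a version $m(x)$ of $E(Y|X=x)$. Its kernel estimate is

$$m_n(x)=\sum_{i=1}^nK\Big(\frac{X_i-x}{h_n}\Big)Y_i\Big/\sum_{i=1}^nK\Big(\frac{X_i-x}{h_n}\Big),\tag{1}$$

with $0/0=0$. We use the Euclidean or the maximum norm, and $S_\rho$ is the closed ball of radius $\rho$ about $x$. Throughout, $K$ is Borel and, for some $c_0>0$,

$$c_0I(\|u\|\le1)\le K(u)\le I(\|u\|\le1),\qquad 0<h_n\le1,\qquad h_n\to0.\tag{2}$$

Up to rescaling, these are the kernels of [1] and [2]. For fixed $p>1$ or $\lambda>0$, the *power case* and the *exponential case* refer to the assumptions

$$E|Y|^p<\infty,\tag{3}$$

$$E\exp(t|Y|^\lambda)<\infty\quad\text{for some }t>0.\tag{4}$$

Devroye [1] proved that $m_n(X)\to m(X)$ a.s. if $Y$ is bounded and $nh_n^d/\log n\to\infty$. Zhao and Fang [2] reached the same conclusion under (3) if $nh_n^d\ge cn^\alpha$ with $1/p<\alpha<1$, and under (4) if $nh_n^d\ge c(\log n)^{1+\alpha}$ with $\alpha>1/\lambda$. Later work reduced the assumptions for almost everywhere convergence; see Kozek, Leslie and Schuster [3] and, for nearest neighbor estimates, Walk [4].

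An almost everywhere statement does not tell us whether the estimate converges at a given point. At a given point, Dony and Einmahl [5] obtain rates, assuming a density, an entropy condition on $K$, and locally bounded conditional moments of order greater than two. Here we determine exactly what (3) and (4) give when only the first moment is controlled locally.

Call $x$ a *regular point* if, as $\rho\to0$,

$$\liminf\frac{\mu(S_\rho)}{\rho^d}>0,\qquad \frac1{\mu(S_\rho)}\int_{S_\rho}|m-m(x)|\,d\mu\to0,\qquad \limsup E(|Y|\mid X\in S_\rho)<\infty.\tag{5}$$

By the differentiation theorem for measures, $\mu$-almost every point is regular (see [2], Lemmas 1 and 2). If $m$ is continuous and $E(|Y|\mid X)$ is bounded, so is every point near which $X$ has a density bounded away from zero.

We say that $m_n$ is *consistent at regular points* under (3), or under (4), if $m_n(x)\to m(x)$ a.s. for every distribution satisfying that assumption and each of its regular points $x$. By Fubini's theorem this implies $m_n(X)\to m(X)$ a.s.

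A class $\mathcal F$ of functions *$\gamma$-shatters* a finite set $U$ if there are levels $s(u)$ such that, for every $U'\subset U$, some $f\in\mathcal F$ satisfies $f\ge s+\gamma$ on $U'$ and $f\le s-\gamma$ on $U\setminus U'$. Let $V(\mathcal F,\gamma)$ be the largest size of such a set, and put

$$V_n(\gamma)=V\big(\{K(\cdot/h_i):\ i\le n,\ h_n/2\le h_i\le2h_n\},\ \gamma\big).$$

Clearly $V_n(\gamma)\le\log_2n$. The first two theorems assume nothing about $K$ and $h_n$ beyond (2).

**Theorem 1.** *Let $q=p/(p-1)$. The estimate $m_n$ is consistent at regular points under (3) if and only if*

$$\inf_n\frac{nh_n^{dq}}{1+V_n(\gamma)}>0\quad\text{for every }\gamma>0.\tag{6}$$

**Theorem 2.** *Put $M_n=nh_n^d/(\log en)^{1/\lambda}$ and $M_j^*=\min\{M_n:2^{-j-1}<h_n\le2^{-j}\}$, with $\min\emptyset=\infty$. The estimate $m_n$ is consistent at regular points under (4) if and only if both of the following hold:*

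$$\sum_j\exp(-\varepsilon M_j^*)<\infty\quad\text{for every }\varepsilon>0,\tag{7}$$

$$V_n(\gamma)/M_n\to0\quad\text{for every }\gamma>0.\tag{8}$$

The part of these conditions that does not involve $K$ cannot be avoided by truncation, trimming or local fitting. By a *window estimate* at $x$ we mean any sequence of statistics whose $n$th term depends only on those $(i,X_i,Y_i)$ with $i\le n$ and $X_i\in S_{h_n}$.

**Theorem 3.** *Suppose that $\inf_nnh_n^{dq}=0$ in the power case, or that (7) fails in the exponential case. Let $X$ be uniform on the unit ball and $x=0$. There is a response $Y\ge0$ with $m\equiv1$, satisfying the moment assumption, such that no window estimate is strongly consistent both for $Y$ and for the response $0$.*

For explicit thresholds, define

$$K_0(u)=\tfrac13\big(2+\sin(1/\|u\|)\big)I(\|u\|\le1),\qquad K_0(0)=\tfrac23,$$

and consider the following conditions.

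| | (A) | (B) |
|---|---|---|
| Power case | $\liminf\dfrac{nh_n^d}{n^{1/p}}>0$ | $\liminf\dfrac{nh_n^d}{n^{1/p}(\log n)^{1-1/p}}>0$ |
| Exponential case | $\dfrac{nh_n^d}{(\log n)^{1/\lambda}\log\log n}\to\infty$ | $\dfrac{nh_n^d}{(\log n)^{1+1/\lambda}}\to\infty$ |

**Corollary.** *Condition (B) implies consistency at regular points for every kernel in (2). Condition (A) implies it if $K$ is continuous on the closed unit ball or nonincreasing along rays. If $nh_n^d$ is eventually nondecreasing, then (A) is necessary for every kernel and (B) is necessary for $K_0$.*

Thus both theorems of [2] extend to every regular point, and for $K_0$ both extensions are false at $\alpha=1/p$ and $\alpha=1/\lambda$. Below the scale in (B), failure can occur on a large set even with a uniform design. Let $\Lambda_n$ be the denominator in (B).

**Theorem 4.** *Suppose that eventually $h_n$ is strictly decreasing and $nh_n^d$ is nondecreasing, and that $\liminf nh_n^d/\Lambda_n=0$. Let $X$ be uniform on $[0,1]^d$. There are a radial kernel satisfying (2), a response satisfying the moment assumption with $m\equiv0$ and $E(|Y|\mid X)\equiv1$, and a dense $G_\delta$ subset $D$ of the cube, such that*

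$$\limsup_n m_n(x)>0\quad\text{a.s., for each }x\in D.$$

*In the exponential case $D$ has Hausdorff dimension $d$.*

The sets of divergence constructed here are $\mu$-null. We do not claim that our conditions are necessary for almost everywhere convergence.

Several ingredients have precedents. Shattering dimensions characterize uniform laws of large numbers [6], and entropy conditions on the dilates of a kernel are a standard sufficient hypothesis [7]. The factor $\log\log n$ goes back to Deheuvels [8] for density estimates. Cuzick [9] found a logarithmic loss like that in (B) for weighted sums with arbitrary bounded weights. The kernel $K_0$ adapts the familiar example of sine functions with infinite VC dimension.

## § 2. Proof of the Theorems

The following conventions are in force.

The letters $c,C$ stand for positive constants, which may change from line to line. They may depend on the fixed objects of an argument, but not on its running indices.

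We put $\psi(b)=b^{p-1}$ in the power case and $\psi(b)=\exp(b^\lambda/4)$ in the exponential case.

A *spike of height* $b\ge1$ takes each of the values $\pm b$ with probability $1/(2b)$, and is otherwise $0$. If, given $X$, the response is $0$ or a spike of height $b(X)$, then $E\psi(b(X))<\infty$ implies the moment assumption. We shall use

$$\rho^d\psi\big(\max(1,n\rho^d/L)\big)\le\rho^d+(n\rho^{dq}/L)^{p-1}\qquad(L>0)\tag{9}$$

in the power case, and

$$\rho^d\psi\big((\log en)^{1/\lambda}\big)\le2\rho^{d/2}\qquad\text{if }\rho^d\le n^{-1/2}\tag{9'}$$

in the exponential case.

**Lemma 1** (Mendelson and Vershynin [10]). *There are absolute constants $c_1,C_1>0$ with the following property. For every probability $Q$ and $0<\eta<1$, a finite class $\mathcal F$ of measurable $[0,1]$-valued functions contains an $\eta$-net in $L_2(Q)$, and hence in $L_1(Q)$, of size at most $(2/\eta)^{C_1V(\mathcal F,c_1\eta)}$.*

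**Lemma 2.** *Let $(X_i,\xi_i)$, $i\le r$, be i.i.d. with $|\xi_i|\le a$, $rE|\xi_1|\le A$ and $rE\xi_1^2\le v$. For $\mathcal F$ as above, put*

$$Z=\max_{n\le r}\max_{f\in\mathcal F}\Big|\sum_{i\le n}\big(f(X_i)\xi_i-Ef(X_i)\xi_i\big)\Big|.$$

*Then, for $0<\eta<1$ and $\varepsilon>0$,*

$$EZ\le4A\eta+C(\eta)\{v(1+V(\mathcal F,c_1\eta))\}^{1/2},\tag{10}$$

$$P(Z\ge EZ+\varepsilon)\le\min\Big\{\Big(\frac{ev}{2a\varepsilon}\Big)^{\varepsilon/(2a)},\ \exp\Big(-\frac{\varepsilon^2}{2v+4a\varepsilon}\Big)\Big\}.\tag{11}$$

*Proof.* With independent random signs $e_i$, symmetrization and Lévy's inequality give

$$EZ\le4E\max_f\Big|\sum_{i\le r}e_if(X_i)\xi_i\Big|.$$

Condition on the data, and apply Lemma 1 with $Q$ proportional to $\sum|\xi_i|\delta_{X_i}$. Passing to the net costs at most $\eta\sum|\xi_i|$. The expected maximum over a net of size $\mathcal N$ is at most $(2\log(2\mathcal N)\sum\xi_i^2)^{1/2}$. Taking expectations proves (10).

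For (11) we use Yurinskii's martingale device. Let $Z^{(i)}$ be $Z$ with $\xi_i$ replaced by $0$, the centering being unchanged. Then $|Z-Z^{(i)}|\le|\xi_i|$. If $E_i$ denotes conditioning on the first $i$ observations, the martingale differences of $Z$ are

$$d_i=(E_i-E_{i-1})(Z-Z^{(i)}).$$

So $|d_i|\le2a$ and $\sum E_{i-1}d_i^2\le v$. Under these two bounds, (11) is Freedman's inequality [11]. ∎

**Lemma 3.** *Fix $x$ and $A\ge1$. Let $\rho_k\to0$, let $T_k\subset\{i\le n_k:h_i\le2\rho_k\}$ be nonempty, and let $Y^{(k)}$ be responses defined jointly with $(X,Y)$. Suppose that*

$$n_kP(X\in S_{2\rho_k},\ Y\ne Y^{(k)})\to0,\tag{12}$$

$$\mu(S_{2\rho_k})\le A\rho_k^d,\qquad E(|Y^{(k)}|\mid X)\le1,\qquad |Y^{(k)}|\le A\rho_k^d\min T_k,\tag{13}$$

$$E\max_{i\in T_k}\sum_{l\le n_k}K\Big(\frac{X_l-x}{h_i}\Big)Y_l^{(k)}\ge n_k\rho_k^d/A.\tag{14}$$

*Then $\limsup_n m_n(x)\ge(128A^6)^{-1}$ a.s.*

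*Proof.* Drop the subscript $k$, and put $n'=\min T$. Let $\tau$ be the least maximizing index in (14), and let

$$W=\frac1{\tau\rho^d}\sum_{l\le\tau}K\Big(\frac{X_l-x}{h_\tau}\Big)Y_l^{(k)}.$$

The index $\tau$ is a symmetric function of the first $n$ observations. On $\{\tau=i\}$, therefore, the averages over $l\le i$ and over $l\le n$ have the same expectation. Hence $EW\ge1/A$.

Let $\bar\zeta_i$ be the average of $|Y_l^{(k)}|I(X_l\in S_{2\rho})$ over $l\le i$. By (13), $E\bar\zeta_{n'}^2\le2A^2\rho^{2d}$. Since $|W|\le\rho^{-d}\sup_{i\ge n'}\bar\zeta_i$, Doob's inequality for reversed martingales gives $EW^2\le8A^2$. By Schwarz's inequality,

$$P\big(W\ge1/(2A)\big)\ge(32A^4)^{-1}.$$

The weak type maximal inequality gives

$$P\Big(\sup_i\frac1i\sum_{l\le i}I(X_l\in S_{2\rho})>64A^5\rho^d\Big)\le(64A^4)^{-1}.$$

These bounds control the numerator and the denominator of $m_\tau(x)$. Together with (12), they show that $\max_{i\in T}m_i(x)\ge(128A^6)^{-1}$ with probability at least $(64A^4)^{-1}-o(1)$. Since $\min T_k\to\infty$, the conclusion holds with positive probability. By the Hewitt–Savage law it holds a.s. ∎

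**Proof of sufficiency in Theorems 1 and 2.** Let $x$ be regular. We shall see that the denominator in (1) is eventually positive, so by subtracting a constant from $Y$ we may assume $m(x)=0$.

If $\mu\{x\}>0$, the denominator is eventually at least $cn$. By the strong law, the numerator is bounded in absolute value by

$$\Big|\sum_{i\le n}Y_iI(X_i=x)\Big|+\sum_{i\le n}|Y_i|I(0<\|X_i-x\|\le h_n)=o(n)\quad\text{a.s.}$$

So assume $\mu\{x\}=0$. By (5) there is $A\ge1$ such that, for $0<\rho\le1$,

$$\mu(S_\rho)\ge\rho^d/A,\qquad E|Y|I(X\in S_\rho)\le A\mu(S_\rho).$$

Let $G_l$ be the union of the balls $S_\rho$, $\rho\le1$, with $\mu(S_\rho)\le2^{-l}$. These sets decrease, $\mu(G_l)\le2^{-l}$, and $E|Y|I(X\in G_l)\le A2^{-l}$.

Divide the positive integers into finite *blocks*, indexed by $j,k,l\ge0$, according to

$$2^{-j-1}<h_n\le2^{-j},\qquad 2^{k-1}<n\le2^k,\qquad 2^{-l-1}<\mu(S_{h_n})\le2^{-l}.$$

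Sums and limits below run over the nonempty blocks. Along them $j,k,l\to\infty$, and

$$2^{-l}\ge2^{-(j+1)d}/A.\tag{15}$$

For a block, let $\bar n$ be its largest element and $N=2^{k-l}$. Given a truncation level $B$, put

$$\xi_i=N^{-1}Y_iI(|Y_i|\le B,\ X_i\in G_l),\qquad v=2^kE\xi_1^2,$$

$$\Delta=N^{-1}\sum_{i\le2^k}|Y_i|I(|Y_i|>B,\ X_i\in G_l).$$

Define $Z$ as in Lemma 2, with $r=2^k$ and with $\mathcal F$ consisting of the functions $K((\cdot-x)/h_n)$ for $n$ in the block. Then $2^kE|\xi_1|\le A$ and $V(\mathcal F,\gamma)\le V_{\bar n}(\gamma)$.

Fix $\varepsilon>0$. We shall choose the levels $B$ so that

$$v(1+V_{\bar n}(\gamma))\to0\quad\text{for every }\gamma>0,\tag{16}$$

$$\sum P(Z\ge EZ+\varepsilon)<\infty,\qquad\sum e^{-N/32}<\infty,\tag{17}$$

$$\Delta\to0\ \text{ a.s.},\qquad E\Delta\to0.\tag{18}$$

These suffice. By (10) and (16), $EZ\to0$, so $\limsup Z\le\varepsilon$ a.s. For $n$ in the block,

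$$\frac1N\Big|\sum_{i\le n}K\Big(\frac{X_i-x}{h_n}\Big)Y_i\Big|\le Z+\Delta+E\Delta+\frac nN\int_{S_{h_n}}|m|\,d\mu,$$

and the last term tends to $0$ by (5).

Now count the observations in the smallest window of the block, up to the smallest index of the block. This count is binomial with mean at least $N/4$, so it is below $N/8$ with probability at most $e^{-N/32}$. Hence all denominators in the block are eventually at least $c_0N/8$. It follows that $\limsup|m_n(x)|\le8\varepsilon/c_0$ a.s., and $\varepsilon$ is arbitrary.

*The power case.* Put $R=2^{k-lq}$. Since $R\ge A^{-q}\bar nh_{\bar n}^{dq}$, condition (6) gives

$$R\ge c(\gamma)(1+V_{\bar n}(\gamma)).\tag{19}$$

Take $B=\delta2^{l(q-1)}$, with a fixed $\delta\le1$ so small that $B/N=\delta/R\le\varepsilon/(2p)$ for all blocks. Then

$$\Delta\le\delta^{1-p}2^{-k}\sum_{i\le2^k}|Y_i|^pI(X_i\in G_l).$$

As $E|Y|^pI(X\in G_l)\to0$, the strong law applied to each fixed $G_l$ gives (18).

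Put $\sigma_i=E|Y|^pI(X\in G_i\setminus G_{i+1})$ and

$$s_l=\sum_{i\ge l}2^{-(i-l)/q}\sigma_i^{1/p}.$$

Since $\sum\sigma_i<\infty$, Young's convolution inequality gives $\sum s_l^p<\infty$. For $|Y|\le B$ we have $Y^2\le B^{1/p}|Y|^{1/q}|Y|$. Hölder's inequality on each $G_i\setminus G_{i+1}$ therefore yields

$$v\le2^{2l-k}B^{1/p}\sum_{i\ge l}(A2^{-i})^{1/q}\sigma_i^{1/p}\le As_l/R,\tag{20}$$

where we used $2+(q-1)/p-1/q=q$. Now (16) follows from (19).

For fixed $l$, the nonempty blocks satisfy $2^{jd}\ge c2^l$ by (15), and $2^k\ge c2^{jdq}$ by (6). Summing two geometric series gives $\sum_{j,k}R^{-p}\le C$, uniformly in $l$. By (11) with $a=\varepsilon/(2p)$,

$$\sum P(Z\ge EZ+\varepsilon)\le C\sum v^p\le C\sum_ls_l^p<\infty.$$

Also $N=R2^{l(q-1)}$, so $\sum N^{-p}<\infty$. This proves (17).

*The exponential case.* Take $B=(4(k+1)/t)^{1/\lambda}$ and $a=B/N$. Then $v\le Aa$ and $1/a\ge cM_{\bar n}$. Condition (7) implies $M_n\to\infty$, so (8) gives (16).

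We have $P(|Y|>B)\le Ce^{-4k}$ and $E|Y|I(|Y|>B)\le Ce^{-2k}$. Hence $\Delta=0$ eventually a.s., and $E\Delta\to0$. This is (18).

For fixed $j$, let $k_0$ be the least $k$ that occurs, and let $l_0$ be the largest $l$ satisfying (15). Since $(k+1)/(k_0+1)\le1+k-k_0$, every block with this $j$ has

$$1/a\ge c\,2^{l_0-l}\,2^{(k-k_0)/2}M_j^*.$$

For any $\theta>0$ it follows that $\sum_{k,l}e^{-\theta/a}\le C\exp(-c\theta M_j^*)$ once $M_j^*\ge1$. By (7), $\sum e^{-\theta/a}<\infty$ over all blocks. The second bound in (11), together with $N\ge c/a$, now gives (17). ∎

**Proof of Theorem 3.** We first find distinct indices $n_k$, numbers $b_k\ge1$ and $\varepsilon\in(0,1]$ such that, with $\rho_k=h_{n_k}$,

$$\rho_{k+1}\le\rho_k/2,\qquad\sum\rho_k^d\psi(b_k)<\infty,\qquad\sum\exp(-\varepsilon n_k\rho_k^d/b_k)=\infty.\tag{21}$$

In the power case, take a sufficiently sparse sequence with $n_k\rho_k^{dq}\to0$, put $b_k=\max(1,n_k\rho_k^d)$, and use (9).

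In the exponential case, choose an index attaining each finite $M_j^*$. Indices with $h_n^d>n^{-1/2}$ contribute a finite amount to the series in (7), so discard them. Keep either the even or the odd $j$, so that the series still diverges. Put $b_k=(\log en_k)^{1/\lambda}$ and use (9′).

Since $\rho_k$ decreases geometrically, replacing $b_k$ by $\max_{i\le k}b_i$ preserves (21). So assume that $b_k$ is nondecreasing.

Put $b(u)=b_k$ for $\rho_{k+1}<\|u\|\le\rho_k$, and $b(u)=b_1$ elsewhere. Given $X$, let $Y=2b(X)/\varepsilon$ with probability $\varepsilon/(2b(X))$, and $Y=0$ otherwise. Then $m\equiv1$ and the origin is regular. The moment assumption follows from (21), with $t=(\varepsilon/2)^\lambda/4$ in (4).

The rest is a waiting-time argument of the kind used for sample minima [12]. Let $F_k=\{Y\ne0,\ X\in S_{\rho_k}\}$ and $\pi_k=P(F_k)$. Then $\pi_k\le\varepsilon\rho_k^d/(2b_k)\le1/2$. Also $\pi_k\le\pi_{k-1}/2$, because $P(Y\ne0\mid X)$ is nondecreasing in $\|X\|>0$.

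Let $\tau_k$ be the index of the first observation in $F_k$. Given $\tau_1,\dots,\tau_{k-1}$, the observation with index $\tau_{k-1}$ lies in $F_k$ with probability $\pi_k/\pi_{k-1}$, and later observations are independent with their original law. Therefore

$$P(\tau_k>n_k\mid\tau_1,\dots,\tau_{k-1})\ge\tfrac12(1-\pi_k)^{n_k}\ge\tfrac12\exp(-\varepsilon n_k\rho_k^d/b_k).$$

By the conditional Borel–Cantelli lemma, $\tau_k>n_k$ infinitely often a.s. At these times $n_k$, all responses in the window vanish. A window estimate then takes the same value as on the sample $(X_i,0)$. If it tends to $0$ a.s. on that sample, it cannot tend to $1$ on $(X_i,Y_i)$. ∎

With $\psi\equiv1$, (21) can be met for every sequence $h_n\to0$. So the conclusion of Theorem 3 holds for all such sequences when $p=1$.

**Proof of necessity in Theorems 1 and 2.** By Theorem 3 we may assume $\inf nh_n^{dq}>0$ in the power case, and (7) in the exponential case. Suppose that (6), respectively (8), fails for some $\gamma$. Write

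$$\rho=h_n,\qquad V=V_n(\gamma),\qquad T=\{i\le n:\rho/2\le h_i\le2\rho\},\qquad n'=\min T.$$

We claim that, along a subsequence, $V\ge1$ and there are $b\ge1$ with

$$\rho^d\psi(b)\to0,\qquad n\rho^d\le CVb,\qquad b\le Cn'\rho^d.\tag{22}$$

In the power case, choose the subsequence so that $n\rho^{dq}/V\to0$, and put $b=\max(1,n\rho^d/V)$. The first relation follows from (9), and the second is immediate. The third follows from $b\le\rho^{-d(q-1)}$ and $n'(2\rho)^{dq}\ge c$.

In the exponential case, choose it so that $M_n\le CV$, and put $b=(\log en)^{1/\lambda}$. This gives the second relation. As $V\le\log_2n$, eventually $\rho^d\le n^{-1/2}$, and (9′) gives the first. By (7), eventually $n'(2\rho)^d\ge(\log en')^{1/\lambda}$. This implies $n'\ge c\sqrt n$, and then the third relation.

Take $x=0$. For each $n$ in the subsequence, let $U$ be a set of $V$ points that is $\gamma$-shattered by $\{K(\cdot/h_i):i\in T\}$. These functions agree at $0$ and outside $S_{2\rho}$, so $U\subset S_{2\rho}\setminus\{0\}$. Pass to a further subsequence, indexed by $k$, such that $U_k$ is disjoint from $S_{2\rho_{k+1}}$ and

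$$\rho_{k+1}\le\rho_k/2,\qquad n_k\rho_{k+1}^d\to0,\qquad\sum\rho_k^d\psi(b_k)\le\tfrac12.$$

Let $\mu$ give mass $\rho_k^d/|U_k|$ to each point of $U_k$, and spread the remaining mass uniformly over the unit ball. Given $X\in U_k$, let $Y$ be a spike of height $b_k$. Elsewhere let $Y=0$. Then $m\equiv0$, the origin is regular, and the moment assumption holds. With $Y^{(k)}=YI(X\in U_k)$, conditions (12) and (13) follow from the construction and (22).

To check (14), fix $k$. For $u\in U$, let $\Sigma_u$ be the sum of the responses observed at $u$ up to time $n$. An observation gives a nonzero response at $u$ with probability $\pi=\rho^d/(Vb)\le1/2$, and $n\pi\le C$. Considering the event that exactly one does so, we get

$$E|\Sigma_u|\ge bn\pi(1-\pi)^{n-1}\ge cn\rho^d/V.$$

Apply the shattering property to $U'=\{u:\Sigma_u\ge0\}$. Since $E\Sigma_u=0$,

$$E\max_{i\in T}\sum_{u\in U}K(u/h_i)\Sigma_u\ge E\sum_{u\in U}\big(s(u)\Sigma_u+\gamma|\Sigma_u|\big)\ge c\gamma n\rho^d.$$

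By Lemma 3, $\limsup m_n(0)>0$ a.s. ∎

**Proof of the Corollary.** In the power case, (A) and (B) say that eventually $nh_n^{dq}\ge c$ and $nh_n^{dq}\ge c\log n$, respectively. In the exponential case, (A) gives $nh_n^d\ge1$ eventually. Then $h_n\le2^{-j}$ forces $j\le\log_2n$, so $M_j^*/\log j\to\infty$ and (7) holds. Since (B) implies (A) and $V_n(\gamma)\le\log_2n$, condition (B) is sufficient for every kernel.

Suppose that $K$ is continuous on the ball or nonincreasing along rays. Then $[h_n/2,2h_n]$ splits into $C(\gamma)$ intervals, in each of which $h'<h''$ implies $K(\cdot/h')\le K(\cdot/h'')+\gamma$. The subsets of a shattered set that are realized within one interval form a chain. Hence $2^{V_n(\gamma)}\le C(\gamma)(V_n(\gamma)+1)$. So $V_n(\gamma)$ is bounded, and (A) is sufficient.

Now let $nh_n^d$ be eventually nondecreasing. For large $i$,

$$ih_i^d\ge c,\qquad h_i\le(1+1/i)h_{i+1}.\tag{23}$$

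In the power case, (A) is necessary by (6). In the exponential case, suppose that $M_n\le C\log\log n$ infinitely often. For such $n$ we have $M_i\le C'\log\log n$ whenever $\sqrt n\le i\le n$. Over this range $h_i^d$ passes from at least $cn^{-1/2}$ to $n^{-1+o(1)}$. By (23), $h_i$ meets at least $c\log n$ dyadic intervals. The series in (7) is thus at least $c(\log n)^{1-C'\varepsilon}$ for infinitely many $n$, and it diverges for small $\varepsilon$. So (A) is necessary.

Finally let $K=K_0$, and let $n$ be large. For $y\in(h_n,2h_n]$, take the last $i<n$ with $h_i\ge y$. By (23), $i+1\ge ch_n^{-d}$ and

$$y-Ch_n^{d+1}\le h_{i+1}<y.$$

Hence, for some integer $V\ge c\log(1/h_n)$, every octal interval of length $8^{-V}$ in $[0,1)$ contains a number $z=h_i/h_n-1$ with $i\le n$.

Choose points $u_1,\dots,u_V$ with $\|u_r\|=h_n/(2\pi8^{r-1})$. Then

$$K_0(u_r/h_i)=\tfrac23+\tfrac13\sin(2\pi8^{r-1}z).$$

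This exceeds $\frac23+\frac15$ if the $r$th octal digit of $z$ is $1$, and it is below $\frac23-\frac15$ if that digit is $5$. Thus $V_n(1/5)\ge c\log(1/h_n)$.

Fix $\beta=1/(2dq)$ in the power case and $\beta=1/(2d)$ in the exponential case. Along the indices with $h_n\le n^{-\beta}$ we have $V_n(1/5)\ge c\log n$, so (6) or (8) gives (B). Along the other indices (B) is automatic. ∎

**Proof of Theorem 4.** Work along a subsequence on which $\varepsilon_n=nh_n^d/\Lambda_n\to0$. Put

$$\rho=h_n,\qquad L=\lceil\sqrt{\varepsilon_n}\log n\rceil,\qquad b=\max(1,n\rho^d/L),\qquad w=\rho^d\psi(b).$$

Then $L=o(\log n)$. In the power case $n\rho^{dq}=\varepsilon_n^q\log n$, so $w\to0$ by (9). In the exponential case $b^\lambda=o(\log n)$ and eventually $\rho^d\le n^{-1/2}$, so $w=\rho^{d+o(1)}$.

Let $g=\lceil w^{-1/d}/\log(1/w)\rceil$, so that $g\to\infty$ and $g^dw\to0$. Divide the cube into $g^d$ equal cubes. Let $O$ and $U$ be the unions of the open balls of radii $\rho$ and $3\rho$ about their centers. Write $\omega$ for the volume of the unit ball.

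Put $\theta_k=2^{-k-4}$ and $n_0=1$. Choose $n_k>n_{k-1}$ from the subsequence so large that the corresponding quantities satisfy

$$\mu(U_k)\psi(b_k)\le2^{-k}/n_{k-1},\qquad\big(1-\theta_k^{1+4\omega L_k}\big)^{n_k/2}\le1/16.\tag{24}$$

*The response.* Let $Y^{(k)}$, $k\ge0$, be spikes of heights $b_k$, independent of $X$, with $b_0=1$. Put $Y=Y^{(k)}$, where $k$ is the last index with $X\in U_k$, and $k=0$ if there is no last index. Then $m\equiv0$ and $E(|Y|\mid X)\equiv1$. The moment assumption holds by (24).

*The kernel.* We construct a small set, some dilate of which contains all the positive spikes near $x$. The idea resembles sweeping out in ergodic theory. Fix $k$ and a point $x$ with $S_{2\rho}$ inside the cube. The probabilities below do not depend on this $x$.

Let $T=\{i:n/2\le i\le n\}$. The widths $h_i$, $i\in T$, are distinct, and $\rho^d\le h_i^d\le2\rho^d$. Call an observation $l\le n$ *positive* if $X_l\in S_\rho$ and $Y_l^{(k)}=b$. The number $\nu$ of positive observations is binomial with parameters $n$ and $\pi=\omega\rho^d/(2b)$, and $n\pi\le\omega L/2$. Hence

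$$E\nu I(\nu>1+4\omega L)=n\pi\,P\big(\mathrm{Bin}(n-1,\pi)>4\omega L\big)\le E\nu/8.$$

Say that a set $H$ *catches* the sample if, for some $i\in T$, every positive observation has $(X_l-x)/h_i\in H$.

Divide the unit ball into concentric shells of equal width. The numbers $\|X_l-x\|/h_i$, for positive $l$ and $i\in T$, are a.s. distinct. So we can make the shells so thin that the event that two of these numbers fall in one shell contributes at most $E\nu/32$ to $E\nu$.

Form $H_k$ by including each shell independently with probability $\theta_k$. If $\nu\le1+4\omega L$ and the shells involved are distinct, the indices $i\in T$ give independent trials. By (24), all of them fail with probability at most $1/16$. Averaged over $H_k$, therefore,

$$E\nu I(H_k\text{ does not catch the sample})\le\tfrac7{32}E\nu.$$

The mean volume of $H_k$ is $\theta_k\omega$. Two applications of Markov's inequality give a fixed $H_k$ with

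$$\operatorname{vol}(H_k)\le2\theta_k\omega,\qquad E\nu I(H_k\text{ catches the sample})\ge\tfrac12E\nu.\tag{25}$$

Let $H=\bigcup H_k$, so that $\operatorname{vol}(H)\le\omega/8$. Define $K=\frac12+\frac12I_H$ on the unit ball and $K=0$ outside it.

*Divergence.* Let $\sigma\in T$ be the least index at which $H_k$ catches the sample, and $\sigma=n$ if there is none. Consider

$$\sum_{l\le n}K\big((X_l-x)/h_\sigma\big)Y_l^{(k)}.$$

By (25), the positive observations contribute at least $\frac34bE\nu=\frac38n\omega\rho^d$ to its expectation. Given their indices and positions, $\sigma$ is fixed. Each of the other $n-\nu$ terms then has conditional mean

$$-\frac1{2(1-\pi)}\int_{S_\rho}K\Big(\frac{u-x}{h_\sigma}\Big)du\ge-\frac{5\omega\rho^d}{16(1-\pi)}.$$

Since $E(n-\nu)=n(1-\pi)$, the sum has expectation at least $n\omega\rho^d/16$. This is (14). Condition (13) follows from $n\rho^d\ge c$ and the choice of $b$.

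Put $D=(0,1)^d\cap\limsup O_k$. It is a dense $G_\delta$ subset of the cube, since $g_k\to\infty$. If $x\in D$, then for infinitely many $k$ the ball $S_{2\rho_k}$ lies in both $U_k$ and the cube. On this ball $Y=Y^{(k)}$ outside $\bigcup_{i>k}U_i$, which has measure at most $2^{-k}/n_k$. So (12) holds along these $k$, and Lemma 3 gives $\limsup m_n(x)>0$ a.s.

*Dimension.* We use the mass transference principle [13]. It states that, for $0<s<d$ and a sequence of balls with radii $r_i\to0$, if the limsup of the concentric balls of radii $r_i^{s/d}$ has full Lebesgue measure, then the limsup of the original balls has infinite $s$-dimensional Hausdorff measure in every ball.

Extend the $k$th grid of centers to $[-k,k]^d$, which does not change $D$. In the exponential case $g_k=\rho_k^{-1+o(1)}$, so for large $k$ the balls of radius $\rho_k^{s/d}$ cover $[-k,k]^d$. Hence $D$ has dimension at least $s$ for every $s<d$. ∎
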